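# Optimal Islanding of a Coherent Group of Polylogarithmic Size in Quasi-Polynomial Time for Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Intentional Controlled Islanding (ICI) asks for a cheapest set of branches whose removal separates groups of coherent generators and leaves each group connected. We study the one-sided case, in which a group of $k$ generator buses must remain connected and be separated from one other bus, possibly a contracted area. For arbitrary networks with positive integer branch weights of total $W$, we give a deterministic exact algorithm with running time $2^{O(k\log^6W)}$. This is quasi-polynomial when $k$ is polylogarithmic and the weights are polynomially bounded. For arbitrary positive weights on $n$ buses, it gives a $(1+\varepsilon)$-approximation in time $2^{O(k\log^6(n/\varepsilon))}$ times a polynomial in the input size. The best published guarantee that we know of, even for $k=2$, is a factor $O(\log n)$. The method extends to instances in which every group must remain connected, provided the islands have few weakly attached parts. Finally, with binary-encoded weights the case $k=2$ is NP-hard, and linear formulations that are exact for all weights need $2^{\Omega(\sqrt n)}$ inequalities.

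**Index Terms**—Controlled Islanding, Island Energization, Connectivity Preserving Minimum Cut, Cut-Set Formulation, Oblivious Routing, Graph Partitioning

## I. INTRODUCTION

ICI contains a disturbance by splitting a power system into islands. Its combinatorial core is a minimum cut problem with one additional requirement: the generators of a coherent group must still reach each other after the switching. Patsakis, Rajan, Aravena and Oren [1] express this requirement through the island energization (IE) constraint. They prove that a cut-set formulation of it is stronger than the usual single-commodity flow. In their experiments, the added strength helps greatly for black start allocation and does not help for ICI. This raises the question of how much difficulty connectivity really adds to a minimum cut.

The two-island problem is known in graph algorithms as Two-Sets Cut-Uncut. With groups of unrestricted size, even feasibility is NP-complete [2]. Exact algorithms are known for small cuts [3] and for restricted networks [4]. On planar graphs, the one-sided problem is polynomial [5], [6], and the unweighted two-sided problem has a randomized fixed-parameter algorithm in the number of terminals [7]. On general graphs, the problem is W[1]-hard for that parameter [7].

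Much less is known on general graphs with few terminals. Duan and Xu [5] left open the complexity of the smallest case, where two buses must stay connected and be separated from a third. For that case, Duan recently obtained approximation factors $O(\sqrt n)$ [8] and $O(\log n)$ [9].

This paper makes three contributions.

1) We solve the one-sided problem for a group of any size $k$, on any network, in time $2^{O(k\log^6W)}$ for integer weights of total $W$ (Theorem 1). An approximation scheme for arbitrary positive weights follows (Corollary 1). Hence, for polylogarithmic $k$, the problem is neither strongly NP-hard nor APX-hard unless NP has quasi-polynomial time algorithms.

2) When all groups must remain connected, we compete with every islanding that has few disjoint weakly attached parts (Theorem 2). For two islands the guarantee is exact, and only one island needs this property. For more islands we lose a factor $3/2$.

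3) With binary-encoded weights, we prove NP-hardness for three generators, which answers the question of [5]. The same networks have no exact linear formulation of polynomial size (Theorem 3).

Several ingredients come from earlier work. We use Räcke's oblivious routing [10], whose underlying tree decompositions are also the basis of [9]. Listing cuts through a tree packing is an idea of Karger [11]. Region growing is due to Leighton and Rao [12]. Our table of values over terminal subsets follows Dreyfus and Wagner [13], and it is filled in order of increasing value, as in the planar algorithm of [5].

Section II explains the approach. Sections III and IV give the notation, the problems and the cited tools. Section V develops the algorithms, Section VI proves the lower bounds, and Section VII concludes.

## II. MOTIVATION

The cut-set relaxation of [1] can be far from exact for ICI. Take a path $t,v_1,\dots,v_p$ of unit-weight branches, and join two coherent generators $s,s'$ to every $v_i$ by branches of weight zero. Any island containing $s$ and $s'$ but not $t$ contains some $v_i$, so it costs at least 1. The relaxation can assign a fraction $1/p$ of every $v_i$ to that island. This supports a unit flow from $s$ to $s'$ and costs only $1/p$.

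Our algorithm uses the same relaxation for another purpose, and it treats two kinds of regions of an optimal island differently.

- A *loose* region is tied much more strongly to the outside than to the rest of its island. It is kept only because the generators need it to reach each other, so every way around it must be expensive. This lets us build a point of the cut-set relaxation from which a complete cross-section of the region can be listed.
- A region with few loose parts can be crossed by a few paths from a fixed family of polynomial size. These paths can be enumerated.

We cut the island at cross-sections until only regions of the second kind remain. A minimum cut computation then recovers the optimal boundary.

## III. NOTATION

Let $(N,E)$ be a connected undirected graph with $n$ buses. Unless stated otherwise, the weights $w_e$ are positive integers. Their sum is $W\ge 2$, and $L=\lceil\log_2W\rceil+1$, so that $n\le 2^L$. Zero weights can be accommodated by replacing each $w_e$ with $(|E|+1)w_e+1$, since an optimum for the new weights is optimal for the old ones.

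For disjoint $A,B\subseteq N$, let $w(A,B)$ be the total weight of the branches between them. The cut-set of $Z\subseteq N$ is $\delta(Z)$, and its weight is $f(Z)$. The function $f$ is submodular and subadditive.

Connectedness and components of a bus set refer to the subgraph that it induces. Note that $f(Z)$ is the sum of $f$ over the components of $Z$. A set *connects* two buses if they lie in one of its components.

A set $Y\subseteq Z$ is **loose in $Z$** if

$$w(Y,N\setminus Z)>3\,w(Y,Z\setminus Y). \tag{1}$$

Both sides are additive over the components of $Y$. Hence every loose set has a loose component.

## IV. FORMULATIONS

### A. Controlled Islanding

Let $R_1,\dots,R_K$ be disjoint nonempty sets of generator buses. An *islanding* is a partition of $N$ into connected sets $S_h\supseteq R_h$. Its cost is the total weight of the branches between different islands. This is the model of [1, Appendix A] with minimum island size one.

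### B. The One-Sided Problem

Here $K=2$, $R_1=R$ and $R_2=\{t\}$. Put $V=N\setminus\{t\}$ and

$$\operatorname{val}(R)=\min\{f(S): R\subseteq S\subseteq V,\ S\text{ connected}\}. \tag{2}$$

An optimal $S$ has a connected complement, because absorbing a complementary component that misses $t$ would lower its cost. Thus (2) is the islanding problem. It is feasible exactly when $R$ lies in one component of $V$. We delete the other components and assume that $V$ is connected.

For $A\subseteq V$, define

$$F(A)=\min\{f(Z):A\subseteq Z\subseteq V\},$$

and let $\widehat A$ be the unique smallest minimizer. Both are found by one maximum flow. We use the standard facts that $F$ is monotone and submodular, and that $A\subseteq B$ implies $\widehat A\subseteq\widehat B$. For sets $Z_i\supseteq X$, they give

$$F\Big(X\cup\bigcup_i Z_i\Big)-F(X)\le\sum_i\big(F(Z_i)-F(X)\big). \tag{3}$$

If $S$ is optimal in (2), then $\widehat S=S$, since every superset of $S$ in $V$ has a feasible component.

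### C. Two Known Tools

**Oblivious routing** [10], [14]. There is an absolute integer constant $\alpha$ with the following property. In polynomial time one can compute, for each pair of buses, a distribution on polynomially many paths between them. Suppose that a set of pairwise demands can be routed simultaneously within the capacities $w$. Then splitting each demand according to its distribution puts load at most $\alpha Lw_e$ on each branch $e$.

We fix these paths. A **segment** is a subpath of one of them, a single branch, or a single bus. There are $W^{O(1)}$ segments.

**Tree packing** [15], [16]. Let $\Sigma\subseteq V$, and let a rational vector $x\ge0$ satisfy

$$x(\delta(Z))\ge1\qquad\text{for all }Z\subseteq V\text{ that meet }\Sigma. \tag{4}$$

In polynomial time one can find polynomially many trees containing $\Sigma\cup\{t\}$ such that a convex combination of their incidence vectors is at most $2x$. This follows from the factor 2 guarantee of [15] relative to (4) and the decomposition theorem of [16]. Constraints (4) are the cut-set constraints of [1] for energizing $\Sigma$ from $t$.

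## V. THEORETICAL RESULTS

### A. Regions with Few Loose Sets

For buses $u,v$ in one component of a set $Z$, their *distance* in $Z$ is the least number of segments contained in $Z$ that concatenate to a walk from $u$ to $v$. Put

$$B=\alpha L^2+4,\qquad r=(6L+1)B=O(L^3).$$

The *ball* of $v$ is the set of buses at distance at most $r$ from $v$.

**Proposition 1.** *If $Z\subseteq N$ is connected and $v\in Z$, then the ball of $v$ equals $Z$ or contains a set that is loose in $Z$.*

*Proof.* Suppose that the ball is not $Z$. Divide $Z$ into layers by distance from $v$. Branches within $Z$ join equal or consecutive layers, and layers $0,\dots,r$ are nonempty.

Group layers $0,\dots,r-1$ into blocks of $B$ consecutive layers. Denote the blocks, in order, by $Z_j$ for $-3L\le j\le3L$, and put $\lambda_j=w(Z_j,N\setminus Z)$. The *interior* of a block omits its first and last layers. Let $\kappa_j$ be the maximum flow within the interior of $Z_j$, from the first interior layer to the last. Since $Z$ is connected, $\kappa_j\ge1$.

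**Part 1.** $\kappa_j\le\lambda_j$.

Decompose the flow into simple paths $\pi$ with values $y_\pi$. For each $i=0,\dots,L$, cut every path into consecutive pieces of $2^i$ branches, the last piece possibly shorter. Call a piece *bad* if no segment contained in $Z$ joins its ends. No piece with $i=0$ is bad.

Start with the whole path $\pi$, and repeatedly replace a bad piece by its at most two pieces of the next lower level. If $\pi$ has $b_\pi$ bad pieces over all levels, this joins its ends by at most $b_\pi+1$ segments in $Z$. The ends are $B-3$ layers apart. Therefore $b_\pi\ge B-4=\alpha L^2$.

Now fix $i\ge1$, and place a demand $y_\pi$ between the ends of each bad piece of $\pi$ at level $i$. The pieces themselves route these demands within the capacities. Every oblivious path for such a demand leaves $Z$.

Until it first leaves, such a path is a segment in $Z$ that starts in the interior of $Z_j$. It therefore leaves through a branch counted in $\lambda_j$. Hence the total demand at level $i$ is at most $\alpha L\lambda_j$. Summing over $i=1,\dots,L$ gives

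$$\alpha L^2\kappa_j\le\sum_\pi y_\pi b_\pi\le\alpha L^2\lambda_j.$$

**Part 2.** *The ball contains a loose set.*

By max-flow min-cut, $Z_j$ splits into sets $Z_j^-$ and $Z_j^+$ with $w(Z_j^-,Z_j^+)=\kappa_j$. Here $Z_j^-$ contains the first two layers of the block and $Z_j^+$ contains the last two. For $1\le h\le3L$, let

$$Y_h=Z_{-h}^+\cup\bigcup_{|j|<h}Z_j\cup Z_h^-.$$

Put $\sigma_h=\sum_{|j|\le h}\lambda_j$. Then $w(Y_h,N\setminus Z)\ge\sigma_{h-1}$, and Part 1 gives

$$w(Y_h,Z\setminus Y_h)=\kappa_{-h}+\kappa_h\le\sigma_h-\sigma_{h-1}.$$

If no $Y_h$ is loose, then $\sigma_h\ge\frac43\sigma_{h-1}$ for every $h$. As $\sigma_0\ge1$, we obtain $\sigma_{3L}\ge2^L>W$, a contradiction. $\square$

**Proposition 2.** *Let $X\subseteq Z\subseteq N$. Suppose that $X$ has at most $c$ components, and that $Z\setminus X$ contains at most $q$ pairwise disjoint sets that are loose in $Z$. Then there are at most $(c+q)(4r+1)$ segments in $Z$ whose union with $X$ connects every pair of buses of $X$ that $Z$ connects.*

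*Proof.* Discard the components of $Z$ that miss $X$. Choose a maximal set $I$ of buses whose balls are pairwise disjoint and miss $X$. None of these balls is an entire component, so Proposition 1 gives $|I|\le q$. By maximality, every bus of $Z$ is within distance $2r$ of $I\cup X$.

Call the buses of $I$ and the components of $X$ *centers*. Assign each bus to a center within distance $2r$, assigning the buses of a center to that center. Join two centers whenever a branch joins buses assigned to them. A spanning forest of this graph has fewer than $c+q$ edges, and each edge is realized by at most $4r+1$ segments. $\square$

### B. Cross-Sections of Loose Sets

Let $M=\operatorname{val}(R)$. For a nonempty proper subset $T$ of $R$, define

$$\beta_T(v)=\min\{\operatorname{val}(T\cup\{v\}),M\},\qquad v\in V.$$

For now, assume that $M$ and these functions are known. The proof of Theorem 1 removes this assumption.

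**Proposition 3.** *From $\beta_T$ one can compute, in time $W^{O(L)}$, a family $\mathcal F_T$ of subsets of $V$, each with at most $16L$ components, with the following property.*

*Let $S$ be optimal for $R$, and let $Y\subseteq S\setminus R$ be connected and loose in $S$. Suppose that $S\setminus Y$ has distinct components $C_1\supseteq T$ and $C_2\supseteq R\setminus T$. Then some $A\in\mathcal F_T$ is contained in $Y$ and meets every path from $C_1$ to $C_2$ in $S$.*

*Proof.* Write $\beta=\beta_T$.

**Part 1.** *Construction of the family.*

For connected $C\subseteq V$, let $C^+$ consist of $C$ and its neighbors in $V$. If $u\in C^+$, the union of $C$ with an optimal set for $T\cup\{u\}$ is connected. Thus $\beta(v)\le\beta(u)+f(C)$ for all $v\in C$. Consequently, the interval

$$J(C)=\big[\min_{C^+}\beta,\ \max_C\beta\big]$$

has integer endpoints and length at most $f(C)$.

For $\theta\in\{\frac12,\frac32,\dots,M-\frac12\}$, let $\Sigma_\theta$ be the set of buses $v\in V$ that have $\beta(v)>\theta$ and a neighbor $u\in V$ with $\beta(u)<\theta$. Let $\phi(e)$ be the least value of $\beta$ on the ends of $e$ in $V$, and define

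$$x^\theta_e=\frac{w_e}{|\phi(e)-\theta|}.$$

Suppose that a connected set $C\subseteq V$ meets $\Sigma_\theta$. Then $J(C)$ contains $\theta$, and it contains $\phi(e)$ for every $e\in\delta(C)$. All the denominators on $\delta(C)$ are thus at most $f(C)$, so $x^\theta(\delta(C))\ge1$. Passing to components shows that $x^\theta$ satisfies (4) for $\Sigma_\theta$.

For every $\theta$, compute the tree packing for $x^\theta$. For each tree and each choice of at most $16L$ of its branches, form the set of tree buses whose tree path to $t$ uses an odd number of chosen branches. Put this set in $\mathcal F_T$. It has at most $16L$ components, and there are $W^{O(L)}$ such sets.

**Part 2.** *Many values of $\theta$ give a cross-section inside $Y$.*

Let $C_1,C_2,C_3,\dots$ be all the components of $S\setminus Y$. By (1),

$$\gamma:=M-\sum_if(C_i)=w(Y,N\setminus S)-w(Y,S\setminus Y)>\tfrac12f(Y).$$

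On $C_1$ we have $\beta\le f(C_1)$. On $C_2^+$ we have $\beta\ge M-f(C_2)$, because for $u\in C_2^+$ the union of $C_2$ with an optimal set for $T\cup\{u\}$ is feasible for $R$.

Let $\Theta$ be the set of values $\theta$ between $f(C_1)$ and $M-f(C_2)$ that lie in no $J(C_i)$ with $i\ge3$. Each such interval excludes at most $f(C_i)$ values, so $|\Theta|\ge\gamma$.

For $\theta\in\Theta$, no $C_i$ meets $\Sigma_\theta$. Hence $S\cap\Sigma_\theta\subseteq Y$. Moreover, on any path from $C_1$ to $C_2$ in $S$, the first bus with $\beta>\theta$ belongs to $\Sigma_\theta$.

**Part 3.** *One of these cross-sections is covered by the family.*

For every branch $e$,

$$\sum_{\theta\in\Theta}\frac1{|\phi(e)-\theta|}\le2\sum_{j=1}^M\frac1{j-1/2}\le4L.$$

Some $\theta\in\Theta$ therefore has $x^\theta(\delta(Y))\le4Lf(Y)/\gamma<8L$. One tree in its packing has at most $16L$ branches in $\delta(Y)$. Since $t\notin Y$, choosing exactly those branches produces the set $A$ of all tree buses in $Y$. The tree contains $\Sigma_\theta$, so $S\cap\Sigma_\theta\subseteq A\subseteq Y$. $\square$

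Once cross-sections are fixed, the remaining parts of an optimal island can be paid for separately.

**Proposition 4.** *Let $S$ be optimal in (2) and let $X\subseteq S$. If $U_1,\dots,U_p$ are distinct components of $S\setminus X$ with union $U$, then*

$$\sum_{i=1}^p\big(F(X\cup U_i)-F(X)\big)\le F(X\cup U)-F(X).$$

*Proof.* Let $Z=\widehat{X\cup U}$. Then $\widehat X\subseteq Z\subseteq\widehat S=S$. Split $Z\setminus\widehat X$ into the sets $Q_i=U_i\setminus\widehat X$ and a remainder $Q_0$. No branch joins two of these sets, so

$$f(Z)-f(\widehat X)=\sum_{i=0}^p\big(f(\widehat X\cup Q_i)-f(\widehat X)\big).$$

The term with $i=0$ is nonnegative. Each other term is at least $F(X\cup U_i)-F(X)$. $\square$

### C. The Exact Algorithm

**Theorem 1.** *For positive integer weights of total $W$ and $|R|\le k$, the one-sided problem can be solved deterministically in time $2^{O(k\log^6W)}$.*

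*Proof.* In Parts 1–3, assume that $M$ and the functions $\beta_T$ are known. Fix $s\in R$ and, for the analysis, an optimal set $S$.

**Part 1.** *The loose sets of $S$ lie along fewer than $2k$ paths.*

Let $\mathcal Y$ be a largest family of pairwise disjoint connected subsets of $S\setminus R$ that are loose in $S$. Each $Y\in\mathcal Y$ has $f(S\setminus Y)<M$. Hence $R$ does not lie in one component of $S\setminus Y$.

In the graph induced by $S$, contract each member of $\mathcal Y$, and take a minimal tree $\tau$ containing $R$. Every member is a node of $\tau$, and every leaf of $\tau$ is in $R$. Call a member *regular* if its degree in $\tau$ is two. At most $k$ members are not regular. The buses of $R$ and the nodes of degree at least three cut $\tau$ into fewer than $2k$ paths, which we call *legs*.

For a regular member $Y$, the two subtrees of $\tau-Y$ lie in different components of $S\setminus Y$. Let $T(Y)$ be the part of $R$ in the subtree that misses $s$. Proposition 3 gives a set $A_Y\in\mathcal F_{T(Y)}$, contained in $Y$, that separates the two subtrees within $S$.

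The sets $T(Y)$ form a laminar family. There are $k^{O(k)}$ laminar families on $R\setminus\{s\}$, each with fewer than $2k$ nonempty sets. The algorithm tries them all. We analyze the correct choice, and write $\mathcal F$ for the union of its families $\mathcal F_T$.

**Part 2.** *The recursion.*

Put $c=33kL^2$ and $q=3kL$. The procedure $\operatorname{Link}(X,D,h)$ takes a set $X\subseteq V$, a set $D$ of at most $c$ pairs of buses of $X$, and an integer $0\le h\le L$. It forms the following candidates.

- The set $V$ is always a candidate.
- If $h=0$, every union of $X$ with at most $(c+q)(4r+1)$ segments in $V$ is a candidate.
- If $h>0$, consider every union $X'$ of $X$ with at most $2k$ members of $\mathcal F$. Consider also every list $D_1,\dots,D_p$, with $p\ge0$, of nonempty sets of pairs in $X'$ having at most $c$ pairs in total. The corresponding candidate is
$$X'\cup\bigcup_i\operatorname{Link}(X',D_i,h-1).$$

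Among the candidates that connect every pair in $D$, the procedure returns one that minimizes $F$.

**Part 3.** *Correctness.*

We prove the following claim by induction on $h$.

*Let $\mathcal Y'$ be a set of at most $2k(L-h)$ regular members, and call the other regular members fresh. Put $X=R\cup\bigcup_{Y\in\mathcal Y'}A_Y$. Let $U$ be a union of components of $S\setminus X$ that contains fewer than $2^h$ fresh members. If $X\cup U$ connects all pairs in $D$, then*

$$F(\operatorname{Link}(X,D,h))\le F(X\cup U). \tag{5}$$

Such a set $X$ has at most $k+2kL\cdot16L\le c$ components. Each member outside $\mathcal Y'$ is connected and misses $X$, so it lies in one component of $S\setminus X$.

Let $h=0$. The members that meet $U$ belong to $\mathcal Y'$ or are not regular, so there are at most $2kL+k\le q$ of them. Thus $U$ contains at most $q$ disjoint sets that are loose in $S$. Otherwise, loose components of those sets could replace the members meeting $U$ and enlarge $\mathcal Y$.

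No branch joins $U$ to $S\setminus(X\cup U)$. For subsets of $U$, looseness in $S$ is therefore the same as looseness in $X\cup U$. Proposition 2 now gives a candidate contained in $X\cup U$ that connects $D$. Monotonicity of $F$ proves (5).

Let $h>0$. On each leg that has fresh members in $U$, select a median one among them, in the order along the leg. Add the selected members to $\mathcal Y'$, and add their sets $A_Y$ to $X$ to obtain $X'\subseteq X\cup U$.

Let $U_1,\dots,U_p$ be the components of $U\setminus X'$. They are also components of $S\setminus X'$. On each leg, the set $A_Y$ of the selected member separates the members on its two sides. Hence each $U_i$ contains at most half of the previously fresh members of $U$, which is fewer than $2^{h-1}$.

Form a multigraph on the components of $X'$, with an edge for every path that joins two of them and has its interior in some $U_i$. Choose a spanning forest. Let $D_i$ consist of the endpoint pairs of the chosen paths through $U_i$. There are fewer than $c$ pairs in total, and $X'\cup U_i$ connects those in $D_i$. Any superset of $X'$ that connects all these pairs also connects $D$.

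The candidate $Z$ given by the nonempty $D_i$ is therefore admissible. By (3), the induction hypothesis and Proposition 4,

$$F(Z)-F(X')\le\sum_i\big(F(X'\cup U_i)-F(X')\big)\le F(X\cup U)-F(X').$$

This proves the claim.

Apply it with $h=L$, $X=R$, $U=S\setminus R$ and $D=\{(s,s'):s'\in R\setminus\{s\}\}$. The returned set $Z$ connects $R$ and has $F(Z)\le M$. The component of $\widehat Z$ containing $R$ is an optimal solution.

**Part 4.** *Computing the values, and the running time.*

Proceed in rounds $M=1,\dots,W$. At the start of round $M$, we know $\operatorname{val}(R')$ for every nonempty $R'\subseteq V$ with $|R'|\le k$ and $\operatorname{val}(R')<M$. We therefore know $\min\{\operatorname{val}(R'),M\}$ for all sets of this size. This supplies all the functions $\beta_T$ needed in the round.

For each unresolved $R'$, run the procedure above as if its value were $M$. The construction in Proposition 3 is valid for any truncation level. The output $Z$ always connects $R'$, and $F(Z)\le M$ is achieved exactly when $\operatorname{val}(R')=M$. This maintains the invariant.

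A call with $h>0$ makes $W^{O(kL^2)}$ recursive calls, and the depth is $L$. A call with $h=0$ takes time $W^{O((c+q)r)}=W^{O(kL^5)}$. The rounds, the sets $R'$ and the laminar families contribute a factor $W^{O(k)}$. The total is $2^{O(kL^6)}$. $\square$

### D. Arbitrary Weights and Further Islanding Models

**Corollary 1.** *For positive rational weights, $|R|\le k$ and $0<\varepsilon\le1$, the one-sided problem has a deterministic $(1+\varepsilon)$-approximation with running time $2^{O(k\log^6(n/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Try every branch weight as the largest weight $w^*$ in an optimal cut, and put $\eta=\varepsilon w^*/|E|$. Give a branch with $w_e\le w^*$ the new weight $\lfloor w_e/\eta\rfloor+1$. Give each other branch one more than the total of these new weights.

The new weights are polynomial in $n/\varepsilon$, so Theorem 1 applies within the stated time. For the correct $w^*$, the returned cut uses no branch heavier than $w^*$. Its original weight is at most $\operatorname{val}(R)+\eta|E|\le(1+\varepsilon)\operatorname{val}(R)$. $\square$

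For integer weights, three further problems reduce to Theorem 1 within the same time bound.

1) *A large group with few fragments.* The set $R$ may have any size, provided that the minimum cut side $\widehat R$ has at most $k$ components. Every optimal island contains $\widehat R$, so these components can be contracted.

2) *Several protected groups.* Suppose that groups with $k$ buses in total must each remain connected and be separated from $t$, and that they may share islands. By subadditivity and additivity over components, the optimum is the least sum of values $\operatorname{val}$ over all ways to merge groups.

3) *Fault isolation with energized loads.* Suppose that $k$ critical loads must be separated from a faulted area, and that each must remain connected to one of arbitrarily many generators. Contract the area to $t$. Join a new bus to the remaining generators by zero-weight branches, and let $R$ consist of that bus and the loads.

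We now return to the general model of Section IV-A. The *looseness* of an island $S_h$ is the largest number of pairwise disjoint subsets of $S_h\setminus R_h$ that are loose in $S_h$.

**Theorem 2.** *Let the weights be positive integers, let the groups have $k$ buses in total, and let $q\ge0$ be a given integer.*

*(i) For $K=2$, consider the islandings in which at least one island has looseness at most $q$. If there is one, we can find an islanding no more expensive than the best of them in time $2^{O(kL^6+qL^4)}$.*

*(ii) For any $K$, consider the islandings of total looseness at most $q$. If there is one, we can find an islanding within a factor $3/2$ of the best of them in time $2^{O((k+q)L^4)}$.*

*Proof.* Apply Proposition 2 with $X=R_h$ and $Z=S_h$. If $S_h$ has looseness $q_h$, it contains a connected set $P_h$ consisting of $R_h$ and at most $(|R_h|+q_h)(4r+1)$ segments.

For (i), try both values of $h$ and all such sets $P_h$ with $q_h=q$ that miss the other group. Contract $P_h$ to $t$ and apply Theorem 1. For the correct choice, the comparison islanding remains feasible.

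For (ii), enumerate disjoint sets $P_1,\dots,P_K$ with at most $(k+q)(4r+1)$ segments in total. Contract each to a terminal, and apply the polynomial time $3/2$-approximation for minimum multiway cut [17]. Finally, repeatedly merge a component without a terminal into an adjacent component. This gives an islanding at no greater cost. $\square$

## VI. HARDNESS RESULTS

Unless P = NP, the dependence on $k$ cannot be polynomial, even for small weights. Given a graph, create a bus for each vertex, joined to $t$ with weight 1 and to a generator $s$ with weight 0. For each edge, join a further generator to its two vertex buses with weight 0. If $R$ consists of these generators and $s$, then $\operatorname{val}(R)$ is the vertex cover number.

Large weights are a separate source of hardness.

**Theorem 3.** *With binary-encoded positive integer weights, the one-sided problem is NP-hard for $|R|=2$. Moreover, there are $n$-bus networks with $|R|=2$ for which every linear formulation that gives the optimal value for all nonnegative weights has $2^{\Omega(\sqrt n)}$ inequalities. Auxiliary variables are allowed, and the weights enter only as objective coefficients of the branch variables.*

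*Proof.* We reduce from Max-Cut [18]. Let $H$ be a graph on $\{1,\dots,p\}$. Each vertex $v$ has two *literals*, $v$ and $\bar v$. Put $\ell=2p$.

**Part 1.** *Construction.*

Create buses $t,z_0,\dots,z_p$, with $R=\{z_0,z_p\}$. For $1\le i\le p$, stage $i$ has buses $a_i,b_i$ and, for every literal $j$, buses $x_{ij},y_{ij},u_{ij}$. Its *main branches* have the following weights, multiplied by a scale $\Gamma_i$.

| Branches | Weight |
|---|---|
| $z_{i-1}a_i$ | $\ell^2$ |
| $z_{i-1}b_i$ | $\ell^2-1$ |
| $a_iz_i$ | $\ell-1$ |
| $a_ix_{ij}$, $x_{ij}t$, $b_iy_{ij}$, $y_{ij}t$ | $\ell+1$ |
| $z_iu_{ij}$, $u_{ij}b_i$ | $1$ |

For a literal $j$ of vertex $v$, also create buses $m_{ij}$ for $0\le i<v$. Put $\epsilon_i=11^{i-1}\ell$. *Signal branches* join buses to their *inputs* as follows.

- The bus $m_{v-1,j}$ has input $a_v$ if $j=v$, and input $b_v$ if $j=\bar v$, with weight $\epsilon_v$.
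- For $1\le i<v$, the buses $y_{ij}$ and $u_{ij}$ have input $m_{ij}$, with weights $7\epsilon_i$ and $3\epsilon_i$ respectively.
- For $1\le i<v$, the bus $x_{ij}$ has input $u_{ij}$, with weight $2\epsilon_i$.
- For $1\le i<v$, the bus $m_{i-1,j}$ has the three inputs $x_{ij},y_{ij},z_{i-1}$, each with weight $\epsilon_i$.

For each edge $vv'$ of $H$ with $v<v'$, add an *output branch* $m_{0,v}m_{0,\bar v'}$ of weight 1.

Let $\Gamma_i$ exceed by one the total weight of all signal branches, all output branches, and the main branches of later stages. There are $O(p^2)$ buses, and all weights have polynomial length.

It suffices to minimize $f(S)$ over sets $S\subseteq V$ that connect $z_0$ and $z_p$, since a minimizer is automatically connected.

**Part 2.** *Each stage makes a binary choice.*

A path from $z_0$ to $z_p$ in $V$ must enter and leave stage $i$. Hence $S$ contains one of the buses $a_i,b_i,x_{ij},y_{ij}$ (entry), and one of the buses $z_i,y_{ij},u_{ij}$ (exit).

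Suppose that $z_{i-1}\in S$, and let $a,b,z\in\{0,1\}$ indicate whether $a_i,b_i,z_i$ belong to $S$. In units of $\Gamma_i$, the main branches of the stage cost $2\ell^2-1$ plus the excess

$$\ell a+(\ell+1)b+(\ell-1)|a-z|+\ell|b-z|+\text{penalties}.$$

If $a=0$, each $x_{ij}\in S$ incurs penalty $2\ell+2$. If $b=0$, each $y_{ij}\in S$ incurs the same penalty. If $b=z$, each $u_{ij}$ on the opposite side from $b_i$ incurs penalty 2. There are four cases.

- If $a=b=0$, entry forces an excess of at least $2\ell+2$.
- If $a=b=1$, the excess is at least $2\ell+1$.
- If $(a,b)=(1,0)$, the least excess is $2\ell$ when $z=1$. When $z=0$, exit forces at least $2\ell+1$.
- If $(a,b)=(0,1)$, the least excess is $2\ell$ when $z=1$, and the excess is at least $2\ell+1$ when $z=0$.

The minimum is thus attained in exactly two modes. A bus is *free* if its side does not affect the cost of the main branches.

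| Mode | In $S$ | Outside $S$ | Free |
|---|---|---|---|
| A | $a_i,z_i$ | $b_i$, all $y_{ij}$ | all $x_{ij},u_{ij}$ |
| B | $b_i,z_i$, all $u_{ij}$ | $a_i$, all $x_{ij}$ | all $y_{ij}$ |

The buses $m_{ij}$ are also free. Every sequence of modes connects $z_0$ to $z_p$, whatever the sides of the free buses.

Suppose that stage $i$ is the first one in neither mode. It costs at least $\Gamma_i$ extra, which exceeds all possible savings on later stages, signals and outputs. Hence every stage of an optimal set is in mode A or B.

**Part 3.** *The choices reach the output branches.*

Fix the modes and optimize the free buses. For a free bus with inputs, one input branch weighs more than all its other signal and output branches together, not counting its inputs. The bus therefore takes the side of the majority of its inputs.

In mode A, the side of $m_{ij}$ is copied to $u_{ij}$ and then to $x_{ij}$, while $y_{ij}\notin S$. In mode B, it is copied to $y_{ij}$, while $x_{ij}\notin S$. Since $z_{i-1}\in S$, in both modes $m_{i-1,j}$ takes the side of $m_{ij}$. Thus $m_{0,v}\in S$ exactly when stage $v$ has mode A, and $m_{0,\bar v}\in S$ exactly when it has mode B.

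In a stage $i<v$, the signal branches of the literals $v$ and $\bar v$ together cost $(7+2)\epsilon_i$ in mode A and $(3+4+2)\epsilon_i$ in mode B. The total signal cost is therefore independent of the modes.

The output branch for $vv'$ is cut exactly when stages $v$ and $v'$ have the same mode. For an explicitly computable constant $C$,

$$\operatorname{val}(R)=C+|E(H)|-\operatorname{maxcut}(H).$$

This proves NP-hardness.

**Part 4.** *Formulation size.*

Use instead both output branches $m_{0,v}m_{0,v'}$ and $m_{0,v}m_{0,\bar v'}$ for every $v<v'$. Each bus meets fewer than $\ell$ output branches, so the analysis of modes and signals still holds. Exactly one branch of each pair is cut. Hence all $2^p$ mode sequences occur in optimal islandings.

Let $P$ be the convex hull of the incidence vectors of islanding cuts, plus the nonnegative orthant. The optimal face of $P$ for these weights projects, on the branches $m_{0,v}m_{0,v'}$, onto the cut polytope of the complete graph on $p$ vertices. Every extended formulation of that polytope has $2^{\Omega(p)}$ inequalities [19]. A formulation that is exact for all nonnegative weights gives an extended formulation of $P$ after adding $|E|$ inequalities. Since $n=O(p^2)$, the bound follows. $\square$

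## VII. CONCLUSIONS

For one coherent group of polylogarithmic size and polynomially bounded weights, connectivity can be imposed exactly on a minimum cut in quasi-polynomial time, on any network. With unrestricted numerical precision, the problem is NP-hard for three generators, but it still has a quasi-polynomial approximation scheme. The cut-set relaxation of [1] is central to the algorithm, although its direct bound for ICI can be poor: it supplies the cross-sections at which an optimal island is divided.

These are complexity results, and the exponents are too large for operational use. The model includes neither power flow constraints nor a minimum island size. We have not obtained polynomial time for every fixed $k$ with small weights. We have also not removed the looseness assumption when both islands must connect several generators.
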